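# Multisecant Updates without Stored Secants: Application to Convex Minimization in Nearly Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Cutting-plane methods minimize a convex function in dimension $d$ with a number of gradients logarithmic in the inverse accuracy $1/\varepsilon$, but they store a matrix. Gradient methods store a few vectors and pay a power of $1/\varepsilon$. We show that a symmetric multisecant update can avoid both costs by recomputing its secants. Assume that the oracle returns a value and a subgradient, and that repeated queries receive the same answer. We give a randomized method that minimizes any Lipschitz convex function on the unit ball with $d\,\mathrm{polylog}(d/\varepsilon)$ bits of memory and a number of queries quasi-polynomial in $d$ and $\log(1/\varepsilon)$. With $d^{1+\eta}$ bits, for fixed $\eta>0$ and $a\ge2$ and large $d$, it reaches accuracy $d^{-a}$ in $d^{O_\eta(\log a)}$ queries, where the subgradient method uses $d^{2a}$. The constants in the exponents are large, and the result concerns oracle complexity only.

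## 1 Introduction

We study the minimization of a convex function $f$ on the unit ball of $\mathbb R^d$ from its values and subgradients. The projected version of the iteration

$$x_{k+1}=x_k-\alpha_k g_k,\qquad g_k\in\partial f(x_k),$$

reaches accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ steps and stores a few vectors. Variable-metric methods replace it by

$$x_{k+1}=x_k-H_kg_k,$$

where $H_k$ is learned from earlier gradients. The ellipsoid method has this form and needs only $O(d^2\log(1/\varepsilon))$ steps, but it stores $d^2$ numbers. Limited-memory quasi-Newton (qN) methods (Liu and Nocedal, 1989) build $H_k$ from a few secant pairs, and so correct the metric in a few directions only.

The multisecant updates of Scieur, Liu, Pumir and Boumal (2020) suggest another way to save memory. They define $H_k$ by a regularized least-squares fit to a block of secants. The result is a function of that block, with no recursion through earlier estimates. If the oracle can reproduce the block, neither the block nor the matrix has to be stored.

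The obstacle is that we must remember where the gradients were taken, and $d$ points occupy as much space as $d$ gradients. Points that cost nothing to describe may be useless. For example, let

$$f(x)=\max\{\|\Pi_1x\|,\ w\|\Pi_2x\|\},$$

where $\Pi_1,\Pi_2$ project onto unknown complementary subspaces and $w$ is small. Random points almost never activate the second term.

In this paper, we show that a single stored point can yield $\Omega(d)$ useful gradients. The point is found by solving a convex problem that is easier than the original one. This leads to a recursive method with nearly linear memory and quasi-polynomial query complexity.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_S=(v^TSv)^{1/2}$. The unit ball is $\mathbb B$. Logarithms are in base 2, and the constants in $O(\cdot)$ are absolute unless a subscript says otherwise.

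A *first-order oracle* is a fixed map $x\mapsto(f(x),g(x))$ with $g(x)\in\partial f(x)$. An algorithm has *memory* $M$ if it keeps at most $M$ bits between queries. Computation between queries is unrestricted, as in Woodworth and Srebro (2019). We first allow a read-only random tape, and remove it in Appendix D.4.

Given $d$, $\varepsilon$ and an integer parameter $h$, we set

$$\ell=\lceil\log(d/\varepsilon)\rceil,\qquad b=C_0\ell^3,\qquad p=d+b,\qquad q=\lceil\log(h+1)\rceil,$$

where $C_0$ is a large absolute integer. Numbers are stored with $b$ bits after the binary point, and all dimensions will be at most $p$. Inequalities are asserted for $p$ above an absolute constant, which the choice of $C_0$ ensures.

A *$\delta$-oracle* for a 1-Lipschitz convex function is a fixed map $x\mapsto(\hat f,\hat g)$, with entries in $2^{-b}\mathbb Z$, such that

$$|\hat f-f(x)|\le\delta,\qquad \|\hat g\|\le2,\qquad f(z)\ge f(x)+\hat g^T(z-x)-\delta(1+\|z-x\|) \tag{1}$$

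for all $z$ in the domain of $f$. Every auxiliary oracle below has $\delta\le2^{-b/2}$, as verified in Appendix D.3.

Minimizing an $A$-Lipschitz convex function on a ball of radius $\rho$ to accuracy $e$ is a problem of *ratio* $A\rho/e$. To *solve* it means to do so with probability at least $1-p^{-6}$.

### 1.2 Related work

#### 1.2.1 Memory and oracle complexity

Woodworth and Srebro (2019) asked how the query complexity of convex minimization depends on memory. In particular, they asked whether gradient descent can be improved without increasing its memory.

Marsden et al. (2022) proved that optimal query complexity requires superlinear memory. Blanchard, Zhang and Jaillet (2023a) and Chen and Peng (2023) showed that it requires nearly quadratic memory; see also Menart, Nikolov and Shamir (2026). On the algorithmic side, Blanchard, Zhang and Jaillet (2023b) improve on gradient descent with the same memory when $\varepsilon\le d^{-\Omega(d)}$, using $(O(\log(1/\varepsilon)))^d$ queries. For $\log(1/\varepsilon)\le d^{o(1)}$, we know of no earlier method with $d^{2-\Omega(1)}$ bits and $\varepsilon^{-o(1)}$ queries.

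For the feasibility problem, Blanchard (2024) proved that gradient descent is nearly optimal at linear memory. For $0\le\eta\le1/4$ and $e^{-d^{o(1)}}\le\varepsilon\le d^{-1/2}$, randomized algorithms with fewer than $d^{1+\eta}$ bits need $d^{-2\eta}\varepsilon^{-2(1-4\eta)+o(1)}$ queries. The separation oracle there may change with the iteration. Yu and Blanchard (2026) study feasibility at high accuracy. Our result shows that Blanchard's bound does not carry over to convex minimization.

#### 1.2.2 Multisecant updates and small-space algebra

Given steps $\Delta X$ and gradient differences $\Delta G$, the type-II update of Scieur et al. (2020) is

$$H=\operatorname*{argmin}_{H=H^T}\ \|H\Delta G-\Delta X\|_F^2+\frac\lambda2\|H-H_{\rm ref}\|_F^2. \tag{2}$$

Our preconditioners are instances of (2). They are also close in spirit to the space dilations of Shor (1985). Collecting gradients at random nearby points is the idea of gradient sampling (Burke, Lewis and Overton, 2005).

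Liu, Nguyen and Yang (2025), building on Wiedemann (1986), solve linear systems and well-conditioned linear programs in nearly linear working space and polynomial time. Their data are explicit and read-only. We use a simple version of this modular technique. Our difficulty is to select, and to name compactly, the data that the oracle should reproduce.

### 1.3 Contributions

The previous section raises two questions.

> *Can a multisecant update use many more secants than it can store?*

> *Can such an update remove the polynomial dependence on $1/\varepsilon$ for every Lipschitz convex function?*

We answer both positively, for randomized methods and a repeatable first-order oracle.

- We show that one point, called an *anchor*, yields a number of robustly independent subgradients proportional to the dimension in which it is sought (Theorem 3).
- We combine anchors into a preconditioner that lowers the condition ratio of any sufficiently ill-conditioned norm from $R$ to $R^{1-\Omega(1/h)}$. Its description has $d^{1+1/h}\mathrm{polylog}(d/\varepsilon)$ bits (Theorem 1).
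- We deduce a method for convex minimization with $d\,\mathrm{polylog}(d/\varepsilon)$ bits and quasi-polynomially many queries (Theorem 2). For $\log(1/\varepsilon)\ge\log^3d$, it uses $\varepsilon^{-o(1)}$ queries. In this range it answers the question on gradient descent above, up to polylogarithmic factors in the memory.

**Organization of the paper.** Section 2 describes the update and states the complexity results. Section 3 constructs the anchors. All proofs are in the appendices.

## 2 Quasi-Newton Updates without Stored Secants

### 2.1 Secant Equations of a Norm

We describe the geometry of $f$ by a norm $\nu$, whose unit ball is a symmetrized piece of the epigraph. If $g\in\partial\nu(x)$, then $\pm g\in\partial\nu(\pm sx)$ for every $s>0$. Thus $(2sx,2g)$ is a secant pair with an arbitrarily short step.

Collect such subgradients in a matrix $G$, and take $\Delta X=0$, $\Delta G=G$, $H_{\rm ref}=I$ and $\lambda=2/\omega$ in (2). The unconstrained minimizer is symmetric, so the update is

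$$H=S^{-1},\qquad S=I+\omega GG^T. \tag{3}$$

We write $\Pi(S)$ for the upper triangular matrix with positive diagonal such that $\Pi^TS\Pi=I$. Note that $\|\Pi\|\le1$ and $\|\Pi^{-1}v\|=\|v\|_S$.

### 2.2 Regenerating the Secants

The update can be applied without holding $G$, at a cost that does not depend polynomially on the condition number of $S$.

**Proposition 1.** *Let $G$ have at most $p$ rows and $p^{O(1)}$ columns, with entries in $2^{-b}\mathbb Z\cap[-2,2]$. Let $\omega\le2^b$ be a positive integer. If any column of $G$ can be requested, then products with $\Pi(S)$ and $\Pi(S)^T$ can be computed to $b$ bits with $p^{O(1)}$ requests and $O(bp)$ working bits.*

### 2.3 Preconditioning

**Theorem 1.** *There is an absolute constant $C_1$ with the following property. Put $\beta=1/(2C_1h)$ and $R_0=p^{100C_1hq}$. Let $R_0\le R\le128/\varepsilon$, and let $\nu$ be a norm on $\mathbb R^m$, $m\le p$, given by a $\delta$-oracle, with*

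$$\|v\|/R\le\nu(v)\le\|v\|.$$

*One can construct a code of $O(qb^2p^{1+1/h})$ bits for an invertible matrix $P$, with $\|P\|\le R$, such that with probability at least $1-p^{-5}$,*

$$\|v\|/R^{1-\beta}\le\nu(Pv)\le\|v\|\qquad\text{for all }v.$$

*A product with $P$ or $P^T$ takes $p^{O(q)}$ oracle calls and $O(qbp)$ working bits. The construction takes $p^{O(q)}$ calls and solves $p^{O(1)}$ convex problems of dimension at most $m$ and ratio at most $\sqrt R$. A query to one of these problems also takes $p^{O(q)}$ calls and $O(qbp)$ working bits.*

### 2.4 Rate of Convergence on Convex Functions

Both the preconditioned problem and the problems solved during the construction have smaller ratio than the original one. Recursion then gives our main result.

**Theorem 2.** *Let $d\ge2$ and $0<\varepsilon\le1/2$, and let $1\le h\le\lceil\log d\rceil$ be an integer. There is a randomized algorithm with*

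$$d^{1+1/h}\log^{O(1)}(d/\varepsilon)\ \text{ bits of memory}$$

*and at most*

$$\big(d\log(2/\varepsilon)\big)^{O\left(h\,\log(2h)\,\log\left(2+\frac{\log(1/\varepsilon)}{\log d}\right)\right)}\ \text{ queries}$$

*with the following guarantee. Let $f:\mathbb B\to\mathbb R$ be convex with $|f(0)|\le1$, and let its first-order oracle return subgradients of norm at most 1. With probability at least $2/3$, the output $x\in\mathbb B$ satisfies $f(x)\le\min_{\mathbb B}f+\varepsilon$. The random bits can be counted in the memory.*

**Corollary 1.** *In the setting of Theorem 2:*

1. *With $d\log^{O(1)}(d/\varepsilon)$ bits, the number of queries is quasi-polynomial in $d$ and $\log(1/\varepsilon)$. It is $\varepsilon^{-o(1)}$ as $\varepsilon\to0$, uniformly over $\log(1/\varepsilon)\ge\log^3d$.*
2. *For fixed $h$ and $a\ge2$ and large $d$, accuracy $d^{-a}$ is reached with $d^{1+1/h+o(1)}$ bits and $d^{O_h(\log a)}$ queries.*
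3. *Suppose instead that $f$ is $1/\kappa$-strongly convex with 1-Lipschitz gradient, $|f(0)|\le1$, and minimizer $x_\star\in\mathbb B$. The bounds of Theorem 2, with $\varepsilon$ replaced by $\varepsilon^2/(4\kappa)$, suffice to reach $\|x-x_\star\|\le\varepsilon$.*

For $\kappa=d^a$ and constant $\varepsilon$, the last item gives $d^{O_h(\log a)}$ queries. The bound for accelerated gradient descent is of order $d^{a/2}$.

## 3 Anchored Multisecant Updates

Let $\nu\le\|\cdot\|$ be a seminorm on $\mathbb R^m$. Let $T\in\mathbb R^{m\times n}$, with $\|T\|\le1$ and $n\le m\le p$, describe directions on which the current metric is still wrong. We look for a point near which the subgradients reveal many of these directions.

---

**Algorithm 1: Anchored multisecant step**

**Require:** $\nu$, $T$ and a slope $w\in[\varepsilon,1]$. Set $N=p^{10}$, $\sigma=w^2p^{-6}$ and $t=\sigma/(4p)$.

1. Draw a random tilt $y\in\mathbb R^n$ as in Lemma 1.
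2. Reserve on the tape independent vectors $c_i$ uniform in $\mathbb B$ and $\xi_{ij}$ uniform in $t\mathbb B$, for $1\le i\le N$ and $0\le j\le N$.
3. Find $\hat a$ by minimizing, over $\|a\|\le10/w$ and to accuracy $\sigma t^2p^{-46}$,
$$\frac1N\sum_{i=1}^N\nu(Ta+c_i+\xi_{i0})+\frac\sigma2\|a\|^2-y^Ta. \tag{4}$$
4. Store the anchor $x=T\hat a$ and the tape address.

**Output:** the block $G$ of oracle subgradients at the *probes* $x+c_i+\xi_{ij}$, $1\le i,j\le N$. The block is not stored.

---

**Theorem 3.** *Algorithm 1 solves $n+1$ convex problems of dimension $n$ and ratio $(p/w)^{O(1)}$. If $\nu(Ta)\ge w\|a\|$ for all $a$, then with probability at least $3/4$,*

$$\det\big(I+p^{14}w^{-4}\,T^TGG^TT\big)\ge2^n.$$

**Why the tilt helps.** Under a random tilt, the density of the minimizer contains the determinant of the Hessian as a factor. The same change of variables underlies the Alexandrov–Bakelman–Pucci estimate. The minimizer therefore favors places that are curved in all $n$ directions, however small their volume. Averaging over many translates spreads this curvature over many different $c_i$, and the probes around each $c_i$ detect its share.

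**Accumulating anchors.** Finding an anchor uses $T$, but regenerating its block does not. We can therefore choose anchors adaptively without nesting their costs.

**Proposition 2.** *Let $0\le n<m$, and let $1/w$ be an integer with $w\ge p^9\varepsilon$. After $8b\lceil m/(n+1)\rceil$ runs of Algorithm 1 with slope $w/p^9$, we obtain a matrix $G$ with at most $p^{23}$ columns and the following property. For $S=I+p^{50}w^{-4}GG^T$, with probability at least $1-p^{-6}$, there is a subspace $W$ of codimension $n$ such that*

$$\nu(\Pi(S)v)\le w\|v\|\qquad\text{for all }v\in W.$$

**The remaining directions.** We treat the $n$ exceptional directions by restricting $\nu\circ\Pi(S)$ to a random $n$-dimensional subspace. An anchor there costs $n$ numbers rather than $m$, so more anchors fit in memory. After $q$ such stages no direction remains, which gives Theorem 1.

## 4 Discussion and Future Directions

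The query bound is quasi-polynomial because the recursion has depth $O(h\log\log(1/\varepsilon))$, and each level multiplies the cost. Whether $\mathrm{poly}(d,\log(1/\varepsilon))$ queries are possible in nearly linear memory remains open. So does the same question with exactly $O(d\log(1/\varepsilon))$ bits, or with a deterministic method.

The parameter $h$ appears because Theorem 3 controls a determinant. A comparable bound in every direction would remove the stages of Section 3.

The method needs an accurate oracle that gives the same answer twice, so it does not apply to stochastic gradients. We have not optimized the exponents and do not propose the method for practical use. It would be interesting to know whether regenerating a moderate number of secants can help limited-memory qN methods in practice.

## Appendix A. Finite Precision and Small-Space Algebra

### A.1 Conventions

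Rounding the queries toward zero and rounding the answers turns the given oracle into a $\delta$-oracle with $\delta=p^22^{-b}$. We never use a smaller value of $\delta$.

We form new oracles by affine substitution, scaling, averaging, taking maxima and adding explicit quadratics on a ball. All radii, scale factors and matrix norms involved are $(p/\varepsilon)^{O(1)}$. By (1), each operation multiplies $\delta$ by at most $(p/\varepsilon)^{O(1)}$, rounding included. Given the stored code and the tape, the new oracle is again a fixed map.

For large $C_0$, the number $2^{-b/2}$ is smaller than every fixed power of $\varepsilon/p$ that occurs below. We call errors of size $(p/\varepsilon)^{O(1)}\sqrt\delta$ *negligible*.

Every loop has a fixed maximal length, and stored vector entries are clipped to $[-2^b,2^b]$. The cost bounds therefore also hold when a random step fails. Each randomized subroutine uses a fresh part of the tape.

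### A.2 Proof of Proposition 1

The matrix $4^bS$ has integer entries of $O(b)$ bits, and one pass over the columns of $G$ gives any entry exactly.

Let $A$ be a square submatrix of $4^bS$, of order $m\le p$, and let $\pi>m$ be a prime. We compute $\operatorname{tr}A^j \bmod\pi$ for $j\le m$ by repeatedly multiplying each coordinate vector by $A$. This requires $O(m)$ stored residues. Newton's identities then give $\det A\bmod\pi$.

By Hadamard's inequality, $\det A$ has $O(pb)$ bits. Incremental Chinese remaindering over $O(pb)$ primes recovers it with $O(pb)$ bits of space.

Let $S_j$ be the leading $j\times j$ block of $S$. Column $j$ of $\Pi(S)$ is $S_j^{-1}e_j/(e_j^TS_j^{-1}e_j)^{1/2}$, padded with zeros. By Cramer's rule, each entry needs a constant number of determinants and one scalar square root. Products are accumulated entry by entry. $\square$

## Appendix B. Proof of Theorem 3

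Assume $\nu(Ta)\ge w\|a\|$. The dual ball $\mathcal D=T^T\partial\nu(0)$ of this norm satisfies $w\mathbb B\subset\mathcal D\subset\mathbb B$.

### B.1 The tilt

We use a triangular approximation of $\mathcal D$, as in the volume estimates of Betke and Henk (1993).

**Lemma 1.** *By solving $n$ problems of ratio $(p/w)^{O(1)}$, one after another, and storing $O(1)$ vectors, we can sample $y$ with the following property. Conditionally on successful solver outputs, $y\in\mathcal D/2$ and $y$ has density at most $(8n)^n/\operatorname{vol}\mathcal D$.*

*Proof.* Let $\alpha_j=\max\{g_j:g\in\mathcal D,\ g_1=\dots=g_{j-1}=0\}\ge w$. By symmetry and convexity, once the first $j-1$ coordinates are fixed, coordinate $j$ varies over $\mathcal D$ by at most $2\alpha_j$. Hence $\operatorname{vol}\mathcal D\le\prod_j2\alpha_j$.

Put $\lambda=w^2/16$ and $Q=\operatorname{diag}(\lambda^{-1}I_{j-1},\lambda I_{n-j+1})$. By duality, the maximizer of $g_j-\frac12g^TQg$ over $\mathcal D$ is $g^\star=Q^{-1}(e_j-a^\star)$, where $a^\star$ minimizes

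$$\nu(Ta)+\tfrac12(a-e_j)^TQ^{-1}(a-e_j).$$

This function is $\lambda$-strongly convex, and $\|a^\star\|\le1+1/\lambda$. One problem of ratio $(p/w)^{O(1)}$ therefore gives $g^\star$ within $w/4$.

The maximum is at least $\alpha_j-\lambda/2$. Thus $g_j^\star\ge\alpha_j-\lambda/2$ and $\sum_{i<j}(g_i^\star)^2\le2\lambda$. Set the first $j-1$ coordinates of the approximation to zero. The resulting vector $g^{(j)}$ is within $w$ of $\mathcal D$, so it lies in $2\mathcal D$. Its $j$th coordinate is at least $\alpha_j/2$.

Accumulate $y=(4n)^{-1}\sum_j\zeta_jg^{(j)}$, with independent $\zeta_j$ uniform in $[-1,1]$. Then $y$ is uniform on a parallelepiped contained in $\mathcal D/2$, of volume at least $(4n)^{-n}\prod_j\alpha_j$. $\square$

We store a rounding of $y$, which changes (4) negligibly. If the hypothesis or a solver fails and $\|y\|>1$, we use $y=0$. Problem (4) then always has ratio $(p/w)^{O(1)}$.

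### B.2 Curvature missed by the probes

For the analysis only, let $F$ be a smooth mollification of $\nu$ at radius $\delta$. It is convex, $|F-\nu|\le\delta$, and $\nabla F\in\partial\nu(0)$. Put $\theta=p^{-5}$ and

$$\bar F(x)=\mathbb E\,F(x+c'+\xi),$$

where $c'$ and $\xi$ are independent and uniform in $(1+1/p)\mathbb B$ and $t\mathbb B$.

Let $c,\xi_0,\dots,\xi_N$ be distributed as one sample of Algorithm 1. Since $(1+1/p)^m\le3$,

$$\mathbb E\,\nabla^2F(x+c+\xi_0)\preceq3\nabla^2\bar F(x). \tag{5}$$

**Lemma 2.** *Fix $x$ and $0<\|u\|\le1$. Let $\chi$ be the indicator that $|u^T\nabla F(x+c+\xi_j)|\le\sigma$ for all $1\le j\le N$. Then*

$$\mathbb E\big[\chi\,u^T\nabla^2F(x+c+\xi_0)u\big]\le9\theta\,u^T\nabla^2\bar F(x)u+3\sqrt p\,\sigma.$$

*Proof.* Write $\psi=u^T\nabla F$. Consider a line $z(s)=z_0+su$ that meets $x+\mathbb B$ for $s$ in an interval $I$. For $\xi$ uniform in $t\mathbb B$, define

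$$M(s)=\mathbb E\,\psi(z(s)+\xi),\qquad \varpi(s)=\Pr\{|\psi(z(s)+\xi)|\le\sigma\}.$$

The function $M$ is smooth and nondecreasing. Given $x+c=z(s)$, the expectation in the lemma equals $M'(s)\varpi(s)^N$. Let $I^+$ be $I$ extended by $1/p$ at both ends, and put $\Delta=\int_{I^+}M'$.

For $\xi,\xi'\in t\mathbb B$, monotonicity of $\nabla F$ and $\|\nabla F\|\le1$ give

$$\psi(z(s+1/p)+\xi')\ge\psi(z(s)+\xi)-4tp=\psi(z(s)+\xi)-\sigma.$$

So for $s\in I$, all values of $\psi$ on $z(s)+t\mathbb B$ lie in $[M(s-1/p)-\sigma,\ M(s+1/p)+\sigma]$. This interval has length at most $\Delta+2\sigma$.

Let $I_0=\{s\in I:\varpi(s)\ge1-\theta\}$. For $s\in I_0$ the interval meets $[-\sigma,\sigma]$, and therefore

$$|M(s)|\le\sigma+\theta(\Delta+3\sigma).$$

As $M$ is monotone, $\int_{I_0}M'$ is at most twice this bound. Outside $I_0$ we have $\varpi^N\le e^{-\theta N}\le\theta$. Consequently,

$$\int_IM'\varpi^N\le3\theta\Delta+3\sigma.$$

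Integrate over all lines parallel to $u$ and divide by $\operatorname{vol}\mathbb B$. The extended chords lie in $x+(1+1/p)\mathbb B$, whose volume is at most $3\operatorname{vol}\mathbb B$. The projection of $\mathbb B$ onto $u^\perp$ has measure at most $\sqrt p\operatorname{vol}\mathbb B$. This gives the claim. $\square$

### B.3 Rank at the exact minimizer

Define

$$\phi_i(a)=F(Ta+c_i+\xi_{i0})+\frac\sigma2\|a\|^2,\qquad \Phi=\frac1N\sum_i\phi_i,$$

and let $a_\star$ minimize $\Phi(a)-y^Ta$. We have $\|c_i+\xi_{i0}\|\le2$ and $y\in\mathcal D/2$. Comparison with $a=0$ gives $\nu(Ta_\star)\le10$, so $a_\star\in\Omega=(10/w)\mathbb B$.

For any $a$, scan the vectors $T^T\nabla F(Ta+c_i+\xi_{ij})$, $j\ge1$, in a fixed order. *Keep* a vector if its distance from the span of those already kept exceeds $\sigma$. Let $k(a)$ be the number kept.

**Lemma 3.** *For $y$ as in Lemma 1, $\Pr\{k(a_\star)\le n/4\}\le1/10$.*

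*Proof.* We use the mixed discriminant $\mathsf D$, which is the symmetric multilinear form with $\mathsf D(A,\dots,A)=\det A$. It is nonnegative on positive semidefinite matrices, and hence monotone in each such argument (see Bapat, 1989). It vanishes if some matrix $B$ fills more than $\operatorname{rank}B$ of its arguments.

Suppose $\psi_1,\dots,\psi_n$ are smooth and strongly convex, with gradients in $10\mathcal D$ on $\Omega$. Multilinearity and a change of variables give

$$\int_\Omega\mathsf D(\nabla^2\psi_1,\dots,\nabla^2\psi_n)\le\frac1{n!}\int_\Omega\det\nabla^2\Big(\sum_s\psi_s\Big)\le\frac{(10n)^n}{n!}\operatorname{vol}\mathcal D\le(10e)^n\operatorname{vol}\mathcal D. \tag{6}$$

The hypothesis holds for each $\phi_i$, and for

$$\tilde\phi(a)=9\bar F(Ta)+\frac{w^2}{20}\|a\|^2.$$

Write $H_i$ and $\tilde H$ for the Hessians of these functions at $a$.

The tilt is independent of the samples, and $y=\nabla\Phi(a_\star)$. Change variables and expand the determinant. By Lemma 1, the probability in question is at most

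$$\frac{(8n)^n}{\operatorname{vol}\mathcal D}\cdot\frac1{N^n}\sum_{i_1,\dots,i_n}\ \int_\Omega\mathbb E\big[\mathsf D(H_{i_1},\dots,H_{i_n})\mathbf 1_{\{k(a)\le n/4\}}\big]\,da. \tag{7}$$

*Tuples with many repetitions.* The fraction of tuples with fewer than $7n/8$ distinct indices is at most $2^n(n/N)^{n/8}$. We bound their terms by (6).

*The other tuples.* Fix such a tuple and a point $a$. At least $3n/4$ positions hold an index that occurs only once. If $k(a)\le n/4$, at most $n/4$ samples supply a kept vector. So there is a set $J$ of at least $n/2$ of these positions whose samples supply none. There are at most $2^n$ choices for $J$, and we fix one.

Let $\mathcal S$ be the span produced by the scan when the samples in the positions $J$ are omitted. Omitting samples that supply no kept vector does not change the scan. On the event under consideration, therefore, $\dim\mathcal S\le n/4$, and all scanned vectors of the omitted samples are within $\sigma$ of $\mathcal S$.

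Condition on all other samples, which fixes $\mathcal S$, and assume $\dim\mathcal S\le n/4$. The omitted samples are independent, and each occupies one argument of $\mathsf D$. Taking their expectations replaces each of these arguments by

$$H_{\mathcal S}=\mathbb E\big[H_i\,\mathbf 1\{\text{all scanned vectors of sample }i\text{ are within }\sigma\text{ of }\mathcal S\}\big].$$

By (5), $0\preceq H_{\mathcal S}\preceq\tilde H$. For a unit vector $v\perp\mathcal S$, apply Lemma 2 with $u=Tv$. Since $4\sqrt p\,\sigma\le\theta w^2/10$, it gives

$$v^TH_{\mathcal S}v\le\theta\,v^T\tilde Hv.$$

Thus at most $n/4$ eigenvalues of $H_{\mathcal S}$ relative to $\tilde H$ exceed $\theta$. Hence

$$H_{\mathcal S}\preceq\theta\tilde H+B,\qquad 0\preceq B\preceq\tilde H,\qquad\operatorname{rank}B\le n/4.$$

Substitute this bound in the positions $J$ and expand. Each nonzero term has at least $n/4$ factors $\theta$. The result is at most $2^n\theta^{n/4}$ times the mixed discriminant with $\tilde H$ in those positions. This last expression no longer involves $\mathcal S$, and (6) bounds its integral.

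Altogether, (7) is at most

$$(80en)^n\Big[2^n(n/N)^{n/8}+4^n\theta^{n/4}\Big]\le(160e\,p^{-1/8})^n+(320e\,p^{-1/4})^n\le\frac1{10}.\qquad\square$$

### B.4 The computed anchor

The objective (4) differs negligibly from $\Phi(a)-y^Ta$. If the solver succeeds, strong convexity gives $\|x-Ta_\star\|\le tp^{-22}$.

A shift of length $s$ changes the uniform law on $t\mathbb B$ by at most $\sqrt p\,s/t$ in total variation. Neither $x$ nor $a_\star$ depends on the vectors $\xi_{ij}$ with $j\ge1$. Centering the $N^2$ probes at $x$ instead of $Ta_\star$ thus changes their joint law by at most $1/p$.

Let $G_0$ contain the gradients of $F$ at the actual probes, and put $\omega=p^2/\sigma^2=p^{14}w^{-4}$. Except with probability $1/10+O(1/p)$, the scan keeps $k>n/4$ columns of $T^TG_0$. Their Gram determinant is at least $\sigma^{2k}$, so

$$\det\big(I+\tfrac\omega2T^TG_0G_0^TT\big)\ge(p^2/2)^k\ge4^n. \tag{8}$$

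It remains to compare $G_0$ with $G$. At a probe $z$, both $\nabla F(z)$ and the oracle's answer satisfy the subgradient inequality in (1) for $\nu$, with $2\delta$ in place of $\delta$. For $0<s\le1$, their components along a coordinate vector $e$ therefore differ by at most

$$\frac{\nu(z+se)+\nu(z-se)-2\nu(z)+8\delta}{s}.$$

The function $(\nu(z+se)-\nu(z))/s$ is bounded by 1. By the total variation bound, the expectation of the displayed quantity is at most $2\sqrt p\,s/t+8\delta/s$. This is negligible for $s=\sqrt{\delta t}$. By Markov's inequality, $\|G-G_0\|\le\sigma/p$ except with probability $1/p$. In that case,

$$I+\tfrac\omega2T^TG_0G_0^TT\preceq2\big(I+\omega T^TGG^TT\big),$$

and (8) proves the theorem. $\square$

## Appendix C. Construction of the Preconditioner

### C.1 Random sections

A *random section* is a matrix $E=\Gamma/\|\Gamma\|$, where $\Gamma\in\mathbb R^{m\times n}$ is standard Gaussian and is read from the tape. For fixed $V\in\mathbb R^{m\times n}$ with orthonormal columns,

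$$\Pr\{\sigma_{\min}(V^TE)<p^{-8}\}\le4p^{-6}. \tag{9}$$

Indeed, each column of $V^T\Gamma$ is at a distance distributed as $|\mathcal N(0,1)|$ from the span of the others. This gives $\Pr\{\sigma_{\min}(V^T\Gamma)\le s\}\le n^{3/2}s$. Also, $\|\Gamma\|\le3\sqrt p$ except with probability $e^{-p/2}$.

### C.2 Proof of Proposition 2

Start from $S=I$. In each round, draw a random section $E$ with $n+1$ columns, and run Algorithm 1 with $T=\Pi(S)E$ and slope $w/p^9$. Append its block to $G$. The weight in Theorem 3 is then $p^{50}w^{-4}$, as in the definition of $S$.

We store only the anchors and the tape addresses. Each column of $G$ costs one oracle call, so products with $T$ cost $p^{O(1)}$ calls by Proposition 1. The total number of columns is at most $8p^2N^2\le p^{23}$.

Call $S$ *finished* if $\nu\le w\|\cdot\|_S$ on a subspace of codimension $n$. This is equivalent to the desired conclusion, and it persists as $S$ grows.

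By John's theorem, there is a matrix $A$ with $\|Av\|\le\nu(\Pi v)\le\sqrt m\|Av\|$. If $S$ is unfinished, the $(n+1)$st singular value of $A$ exceeds $w/\sqrt m$. Apply (9) to the top $n+1$ right singular vectors. Except with probability $4p^{-6}$, it gives $\nu(Ta)\ge wp^{-9}\|a\|$ for all $a$.

Since $TT^T\preceq S^{-1}$, Theorem 3 now shows that an unfinished round increases $\log\det S$ by at least $n+1$, with conditional probability at least $1/2$. On the other hand, $0\le\log\det S\le mb$ throughout.

If $S$ is still unfinished after $Z=8b\lceil m/(n+1)\rceil$ rounds, at most $Z/8$ of them gave this increase. By the Azuma–Hoeffding inequality, this has probability at most $e^{-Z/4}\le p^{-6}$. $\square$

### C.3 Proof of Theorem 1

Let $1/w=\lfloor R^{1/(C_1h)}\rfloor$, so that $w\le p^{-100q}$.

**Dimensions.** Put $k=2p^{1/h}$, $n_0=m$ and $n_{j+1}=\lfloor n_j^2/(kp)\rfloor$. Then $n_j\le p\,k^{1-2^j}$, so $n_q=0$. If the sequence vanishes earlier, decrease $q$ accordingly within this proof. We have $2^q\le2h$. Define

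$$\Lambda_j=w^{-3(2^{q-j}-1)},\qquad w_j=w/\Lambda_{j+1}\ge w^{3h},\qquad \eta_j=p^{9(q-j)}w\le w^{0.9}.$$

**Stages.** Let $L_0=I$ and $\nu_j=\nu\circ L_j$. At stage $j<q$, apply Proposition 2 to $\nu_j$ on $\mathbb R^{n_j}$, with codimension $n_{j+1}$ and slope $w_j$. This gives $G_j$, $S_j$, $\Pi_j$ and $W_j$. Draw a random section $E_j\in\mathbb R^{n_j\times n_{j+1}}$, and set $L_{j+1}=L_j\Pi_jE_j$.

The oracle for $\nu_j$ applies $L_j$, calls the oracle for $\nu$, and applies $L_j^T$. By Proposition 1 and induction, it costs $p^{O(j)}$ calls and $O((j+1)bp)$ working bits.

Stage $j$ stores

$$8b\lceil n_j/(n_{j+1}+1)\rceil\,n_j\le16bkp$$

numbers. Its convex subproblems have ratio $(p/w_j)^{O(1)}\le w^{-O(h)}$. We choose $C_1$ large enough that both this ratio and $p^9/w_j$ are at most $\sqrt R$. Since $\sqrt R\le1/\varepsilon$, Proposition 2 applies.

**A bound in every direction.** Let $G$ collect, over all stages, the answers of the oracle for $\nu$ from which the columns of $G_j$ were computed. Put $\pi_j(v)=\|G^TL_jv\|_\infty$.

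By (1) and homogeneity, $\pi_j\le\nu_j+\delta\|\cdot\|$. Each column of $G_j$ differs negligibly from a column of $L_j^TG$. Hence

$$\|v\|_{S_j}\le2\|v\|+p^{37}w_j^{-2}\pi_j(v). \tag{10}$$

With probability at least $1-5qp^{-6}\ge1-p^{-5}$, all stages succeed and $\sigma_{\min}(V_j^TE_j)\ge p^{-8}$, where $V_j$ is an orthonormal basis of $W_j^\perp$. On this event we claim that

$$\nu_j(v)\le\Lambda_j\pi_j(v)+\eta_j\|v\|. \tag{11}$$

This is trivial for $j=q$. Assume it for $j+1$, and write $\Pi_j^{-1}v=E_ja+v'$ with $v'\in W_j$. Then

$$\|a\|\le p^8\|v\|_{S_j},\qquad\|v'\|\le2p^8\|v\|_{S_j}.$$

We have $\nu_j(\Pi_jv')\le w_j\|v'\|$, and therefore $\pi_{j+1}(a)\le\pi_j(v)+2w_j\|v'\|$. It follows that

$$\begin{aligned}\nu_j(v)&\le\nu_{j+1}(a)+w_j\|v'\|\\&\le\Lambda_{j+1}\pi_j(v)+\eta_{j+1}\|a\|+3w\|v'\|\\&\le\Lambda_{j+1}\pi_j(v)+7p^8\eta_{j+1}\|v\|_{S_j}.\end{aligned}$$

Insert (10). The coefficient of $\|v\|$ is at most $\eta_j$. The coefficient of $\pi_j(v)$ is at most

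$$\Lambda_{j+1}+p^{37}\Lambda_{j+1}^2w^{-2}\le\Lambda_{j+1}^2w^{-3}=\Lambda_j.$$

This proves (11). For $j=0$ it gives

$$\nu(v)\le w^{-6h}\|G^Tv\|+w^{0.9}\|v\|.$$

**The update.** Take $S=I+w^{-14h}GG^T$. Then $\nu(v)\le2w^{0.9}\|v\|_S$. Conversely, $G$ has at most $p^{24}$ columns, so for $C_1\ge8$,

$$\|v\|_S\le\|v\|+w^{-7h}p^{12}\big(\nu(v)+\delta\|v\|\big)\le3R\,\nu(v).$$

The matrix $P=\Pi(S)/(2w^{0.9})$ therefore satisfies

$$\frac{\|v\|}{6w^{0.9}R}\le\nu(Pv)\le\|v\|,$$

and $6w^{0.9}\le R^{-\beta}$. Each column of $G$ is regenerated with $p^{O(q)}$ calls, so Proposition 1 gives the remaining cost bounds. $\square$

## Appendix D. Proof of Theorem 2

We construct a solver for problems of ratio $R\le1/\varepsilon$. After scaling, such a problem asks for accuracy $1/R$ on a 1-Lipschitz convex function $f$ on $\mathbb B\subset\mathbb R^m$.

If $R\le R_0$, we use the projected subgradient method. It takes $O(R_0^2)$ calls and stores $O(1)$ vectors, and oracle and rounding errors affect it negligibly. Assume from now on that $R>R_0$.

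### D.1 A norm associated with the epigraph

Suppose that $f(x_0)\le f_\star+\Delta$, where $f_\star=\min_{\mathbb B}f$ and $1/(2R)\le\Delta\le1$. Initially $x_0=0$ and $\Delta=1$. Put $\tau=\hat f(x_0)+\Delta$ and

$$K=\{(x,s):x\in\mathbb B,\ f(x)\le s\le\tau\}.$$

This body has height at most $3\Delta$ and diameter at most 4. It contains the ball of radius $\Delta/8$ around

$$o=\big((1-\Delta/8)x_0,\ \tau-\Delta/4\big).$$

We will move $o$ while maintaining $o+r\mathbb B\subset K$, with $r=\Delta/16$. Let $\gamma$ be the gauge of $K-o$, and let $\nu(v)=\max\{\gamma(v),\gamma(-v)\}$. Then

$$\|v\|/4\le\nu(v)\le\|v\|/r.$$

An oracle for $\gamma$ follows by the usual bisection argument (Grötschel, Lovász and Schrijver, 1988), which we include to track the errors.

Accept a point $z=(x,s)$ if $\|x\|\le1$ and $\hat f(x)\le s\le\tau$. By convexity, an accepted point has $\gamma(z-o)\le1+\delta/r$. For a rejected point, the violated condition supplies a normal $a$, equal to $(x/\|x\|,0)$, $(0,1)$ or $(\hat g,-1)$. It satisfies $\|a\|\ge1$ and $a^T(z'-z)\le4\delta$ for all $z'\in K$.

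For a unit vector $v$, bisect $\lambda\in[r,5]$ along $o+\lambda v$. This gives $\lambda_+-\lambda_-\le\delta$, with $\gamma(\lambda_-v)\le1+\delta/r$ and with a normal $a$ at $\lambda_+$. Set

$$g=a/(\lambda_+a^Tv+4\delta).$$

The denominator is at least $r$, and $g^Tu\le\gamma(u)$ for all $u$. Also $g^Tv\ge(1-4\delta/r)/\lambda_+$. Thus $0\le\gamma(v)-g^Tv\le O(\delta/r^2)$.

By homogeneity, $O(b)$ calls give oracles for $\gamma$ and $\nu$, with error $(p/\varepsilon)^{O(1)}\delta$ at all points we use.

### D.2 Halving the gap

Apply Theorem 1 to $\nu(r\,\cdot)$, with ratio $128R$, and absorb $r$ into $P$. With $R_1=(128R)^{1-\beta}$, we obtain

$$\|v\|/R_1\le\nu(Pv)\le\|v\|.$$

Put $\rho=p^6R_1$. For each coordinate $i$ and each sign, recursively minimize

$$\max\{\gamma(Pv),\ 2\pm\sqrt p\,v_i/\rho\}\qquad\text{over }\|v\|\le\rho \tag{12}$$

to accuracy $0.1$.

**Case 1: some output has computed value at most $1.2$.** Then $u=Pv/2$ satisfies $o+u\in K$ and $\nu(u)\ge p^5$. Replace $o$ by $o'=o+p^{-3}u$, discard $P$, and repeat.

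To bound the number of moves, let $\mathcal U$ be the unit ball of $\nu$. By convexity,

$$K\supset o'+[-1,1]\,p^{-3}u+(1-2p^{-3})\,\mathcal U.$$

After rounding $o'$, this remains true with the factor $1-3p^{-3}$. The set on the right is symmetric about $o'$. It contains at least $p^2$ translates of $(1-3p^{-3})\mathcal U$ with disjoint interiors. Hence the volume of $\mathcal U$ at least doubles.

There can be at most $(m+1)\log(128R)<p^2$ doublings. Over these moves the inner radius shrinks by a factor no smaller than $(1-3p^{-3})^{p^2}\ge1/2$, so it stays at least $r$.

**Case 2: no output has computed value at most $1.2$.** Then $K\subset o+\rho P\mathbb B$. Otherwise some $v$ would have $\|v\|=\rho$ and $\gamma(Pv)\le1$, and one of the problems (12) would have value at most 1.

Recursively minimize

$$\psi(v)=\frac{(Pv)_{m+1}}{3\Delta}+\max\{\gamma(Pv)-1,\ 0\}\qquad\text{over }\|v\|\le\rho$$

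to accuracy $1/12$. The height bound gives $|u_{m+1}|\le3\Delta\gamma(u)$ for all $u$, so $\psi$ is 2-Lipschitz.

For the output $v$, put $u=Pv/\max\{1,\gamma(Pv)\}$. Then $o+u\in K$ and $u_{m+1}\le3\Delta\psi(v)$. The lowest point of $K$ belongs to the search region, so

$$(o+u)_{m+1}\le f_\star+\Delta/4.$$

The first $m$ coordinates of $o+u$, rounded into $\mathbb B$, have gap at most $\Delta/2$.

### D.3 Probability, precision and cost

**Probability.** At most $p$ halvings reach gap $1/(2R)$. They use $O(p^3)$ applications of Theorem 1 and $O(p^4)$ further solver calls. The total failure probability is at most $1/p$. We run this process six times independently and keep the point with the smallest computed value. This solves the problem with probability at least $1-p^{-6}$, as the recursion requires.

**Depth.** Every recursive problem has dimension at most $m+1$. Its ratio is at most

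$$\max\{\sqrt{128R},\ O(p^6R^{1-\beta})\}\le R^{1-\beta/2},$$

because $R^{\beta/2}\ge p^{25q}$. The depth of the recursion is therefore

$$D=O\left(h\log\left(2+\frac{\log(1/\varepsilon)}{\log d}\right)\right)=O(\ell^2).$$

For large $C_0$, all dimensions are at most $d+D\le p$.

**Precision.** Each level multiplies the oracle error by $(p/\varepsilon)^{O(1)}$. The exponent does not depend on $h$: the maps $L_j$ are contractions, computed to within $\delta$, and all scale factors in Appendix C are at most $R^{O(1)}$. The total loss is $O(\ell^2(\ell+\log C_0))$ bits. For large $C_0$, every oracle thus has $\delta\le2^{-b/2}$.

**Queries.** One level makes $p^{O(1)}$ recursive calls. Each query of such a call costs $p^{O(q)}$ queries at the current level. The total is at most

$$p^{O(qD)}R_0^2=p^{O(qD+qh)}.$$

Since $q=O(\log(2h))$ and $p\le(d\log(2/\varepsilon))^{O(1)}$, this is the stated bound. The same count shows that tape addresses have $O(b)$ bits.

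**Memory.** At any moment, each of the $D$ levels holds one code and one partially evaluated oracle call. The memory is

$$O(Dqb^2p^{1+1/h})=d^{1+1/h}\log^{O(1)}(d/\varepsilon).$$

### D.4 Removing the random tape

We use the argument of Newman (1991). The algorithm queries and outputs only points of $2^{-b}\mathbb Z^d\cap\mathbb B$, a set of size $2^{O(db)}$. For a given tape, success depends only on the rounded answers on this set and on which of its points are $\varepsilon$-optimal. There are at most $2^{2^{O(db)}}$ such tables.

Draw $2^{O(db)}$ independent tapes. By Hoeffding's inequality and a union bound, with positive probability at least two thirds of them succeed on each table that arises from an admissible oracle. Fix such a list as part of the algorithm. It then suffices to draw and store an index of $O(db)$ bits. The choice of the list is nonconstructive, which the oracle model permits. This proves Theorem 2. $\square$

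### D.5 Proof of Corollary 1

For item 1, take $h=\lceil\log d\rceil$. If $L=\log(1/\varepsilon)\ge\log^3d$, the logarithm of the query bound is $O(L^{2/3}\log^2(2L))=o(L)$.

Item 2 follows by substituting $\varepsilon=d^{-a}$.

For item 3, the function $f/2$ is 1-Lipschitz on $\mathbb B$. Minimizing it to accuracy $\varepsilon^2/(4\kappa)$ gives $\|x-x_\star\|\le\varepsilon$ by strong convexity. $\square$
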